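\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{Coro}{Corollary}

\title{\textbf{A Short Proof of the Error Bound\\ for Stochastic Inertial Mirror Descent}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The aim is to simplify the proof of A.V.~Nazin's error bound for inertial mirror descent (IMD). The idea, explained first in continuous time, is to apply the Legendre--Fenchel transformation to the whole bound being proved, noise term included. The known Lyapunov argument then reduces to one two-line estimate, with no remainder series and no separate initial step. The theorem is proved with its original constants, for any norm and any closed convex set.
\end{abstract}

\section{The idea of the proof}

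This section serves only as motivation. Let $f$ be convex and differentiable, with minimal value $f^*=f(x^*)$. Let $V\ge0$ have a smooth conjugate $W(\zeta)=\sup_x\{-\langle\zeta,x\rangle-V(x)\}$. Up to the sign of $\zeta$, the continuous IMD method of \cite{Nazin} is
\[
\dot\zeta=\nabla f(x),\qquad t\dot x+x=-\nabla W(\zeta),\qquad \zeta(0)=0.
\]
The function $\Psi(\zeta)=\sup_x\{\langle\zeta,x^*-x\rangle-V(x)\}$ has gradient $x^*-x-t\dot x$ along a trajectory, so
\[
\frac{d}{dt}\bigl[t\,(f(x)-f^*)+\Psi(\zeta)\bigr]
=f(x)-f^*+\langle\nabla f(x),x^*-x\rangle\le0 .
\]
Since $\Psi(0)\le0$ and $\Psi\ge-V(x^*)$, this gives $t\,(f(x(t))-f^*)\le V(x^*)$, as in \cite{Nazin}.

Here $\Psi$ is the conjugate, centered at $x^*$, of the function on the right of the final bound. In discrete time the desired right-hand side is $\sqrt t\,B(x^*)$, where $B$ is a multiple of $V$ plus a positive constant. We therefore conjugate $\sqrt t\,B$. The constant does not affect gradients, so it does not affect the algorithm. It does force the conjugate to decrease with $t$, and this decrease cancels the second-order error of each step.

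\begin{remark}\rm
Discrete IMD is a stochastic form of the quasi-monotone method of Nesterov and Shikhman \cite{NS}. It can be analyzed by combining Cutkosky's anytime online-to-batch theorem \cite{Cut} with a regret bound for dual averaging; see \cite{LLO} for the unconstrained case. The most direct earlier proof known to me, and the closest to this one, is the Lyapunov argument of Kungurtsev and Shikhman \cite[Theorem~1 and Corollary~1]{KS}, who build on \cite{LWY}. Remark~\ref{rem:comp} compares the two. Using the conjugate of a desired bound as a potential is an idea from online learning, known as reward--regret duality \cite{MO}.
\hfill$\square$
\end{remark}

\section{Stochastic optimization problem}

Fix a norm $\|\cdot\|$ on $\RR^N$ with dual norm $\|\cdot\|_*$, and a closed convex set $X\subset\RR^N$, possibly unbounded. The problem is
\[
f(x)=\EE\,Q(x,Z)\to\min_{x\in X},
\]
where the nonnegative loss $Q(\cdot,Z)$ is almost surely convex. Suppose that the minimum $f^*$ is attained at $x^*\in X$.

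Let $Z_1,Z_2,\dots$ be independent copies of $Z$. The stochastic subgradients $u_k(x)=\nabla_xQ(x,Z_k)$, measurable in $(x,Z_k)$ as usual, satisfy
\begin{equation}\label{oracle}
\EE\,u_k(x)\in\partial f(x),\qquad \EE\,\|u_k(x)\|_*^2\le L^2\qquad\text{for all }x\in X,
\end{equation}
with a constant $L=L_{X,Q}\in(0,\infty)$.

\section{Algorithm IMD. Main result and its proof}

For a convex proxy-function $V:X\to\RR_+$ and $\beta>0$, put
\begin{equation}\label{W}
W_\beta(\zeta)=\sup_{x\in X}\{-\langle\zeta,x\rangle-\beta V(x)\},\qquad\zeta\in\RR^N .
\end{equation}

\noindent\textbf{Assumption (L).} \textit{There is $\alpha>0$ such that every $W_\beta$ is differentiable on $\RR^N$ and}
\[
\|\nabla W_\beta(\zeta)-\nabla W_\beta(\zeta')\|\le\frac{\|\zeta-\zeta'\|_*}{\alpha\beta}
\qquad\textit{for all }\zeta,\zeta' .
\]
Integrating $\langle u,\nabla W_\beta(\zeta+su)-\nabla W_\beta(\zeta)\rangle\le s\|u\|_*^2/(\alpha\beta)$ over $s\in[0,1]$ gives the usual quadratic bound
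\begin{equation}\label{quad}
W_\beta(\zeta+u)\le W_\beta(\zeta)+\langle u,\nabla W_\beta(\zeta)\rangle+\frac{\|u\|_*^2}{2\alpha\beta}.
\end{equation}

Choose any $\beta_0>0$ and let $\beta_t=\beta_0\sqrt{t+1}$. Starting from $\zeta_0=0$, the IMD algorithm \cite[(22)--(23)]{Nazin} computes, for $t=0,1,\dots$,
\begin{equation}\label{alg}
(t+1)\,x_t=t\,x_{t-1}-\nabla W_{\beta_t}(\zeta_t),\qquad
\zeta_{t+1}=\zeta_t+u_{t+1}(x_t).
\end{equation}
The point $x_{-1}\in X$ is arbitrary, since it only occurs with coefficient zero.

\begin{remark}\rm
The algorithm is well defined. By \eqref{W}, for all $h$ and $s>0$,
\[
W_\beta(\zeta-sh)-W_\beta(\zeta)\le s\sup_{x\in X}\langle h,x\rangle .
\]
Dividing by $s$ and letting $s\to0$ shows that $-\nabla W_\beta(\zeta)$ lies in every closed half-space containing $X$, hence in $X$. Each $x_t$ is an average of such points.
\hfill$\square$
\end{remark}

The next statement contains Theorem~1 of \cite{Nazin}, which has the larger factor $\sqrt{t+2}/(t+1)$ in place of $1/\sqrt{t+1}$.

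\begin{theorem}
Under the conditions of Section~2 and Assumption (L), the points \eqref{alg} satisfy, for all $t\ge0$,
\begin{equation}\label{bound}
\EE f(x_t)-f^*\le\Bigl(\beta_0V(x^*)+\frac{L^2}{\alpha\beta_0}\Bigr)\frac1{\sqrt{t+1}}\,.
\end{equation}
\end{theorem}

\noindent\textbf{Proof.}
Put $c=L^2/(\alpha\beta_0)$, $B=\beta_0V+c$, $\delta_t=f(x_t)-f^*$, and
\[
\Psi_t(\zeta)=\sup_{x\in X}\bigl\{\langle\zeta,x^*-x\rangle-\sqrt t\,B(x)\bigr\},\qquad t\ge0 .
\]
Then $\Psi_{t+1}(\zeta)=W_{\beta_t}(\zeta)+\langle\zeta,x^*\rangle-c\sqrt{t+1}$. So $\Psi_{t+1}$ obeys \eqref{quad} with $\beta=\beta_t$, and by \eqref{alg} its gradient at $\zeta_t$ is $(x^*-x_t)+t(x_{t-1}-x_t)$.

Let $\EE_t$ denote expectation given $Z_1,\dots,Z_t$, which determine $\zeta_t$, $x_{t-1}$ and $x_t$. By \eqref{oracle}, $g_t=\EE_t\,u_{t+1}(x_t)\in\partial f(x_t)$, and for every $t\ge0$
\begin{align*}
\EE_t\Psi_{t+1}(\zeta_{t+1})
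&\le\Psi_{t+1}(\zeta_t)+\frac{c}{2\sqrt{t+1}}
 +\bigl\langle g_t,\,(x^*-x_t)+t(x_{t-1}-x_t)\bigr\rangle\\
&\le\Psi_t(\zeta_t)-\delta_t+t(\delta_{t-1}-\delta_t).
\end{align*}
The second line uses $(\sqrt{t+1}-\sqrt t\,)B(x)\ge c/(2\sqrt{t+1})$ under the supremum, and the subgradient inequality.

Thus $H_t=t\delta_{t-1}+\Psi_t(\zeta_t)$ satisfies $\EE_tH_{t+1}\le H_t$, and $H_0=\Psi_0(0)=0$. Taking $x=x^*$ in the supremum gives $H_t\ge t\delta_{t-1}-\sqrt t\,B(x^*)$. In particular each $H_t$ is bounded below, so we may take expectations:
\[
(t+1)\,\EE\,\delta_t-\sqrt{t+1}\,B(x^*)\le\EE H_{t+1}\le H_0=0 .
\]
This is \eqref{bound}.\hfill$\square$

\begin{Coro}
Let $\overline V>0$ be an upper bound for $V(x^*)$. The choice $\beta_0=L(\alpha\overline V)^{-1/2}$ in \eqref{bound} gives
\[
\EE f(x_t)-f^*\le2L\sqrt{\frac{\overline V}{\alpha(t+1)}}\,.
\]
\end{Coro}

\begin{remark}\label{rem:comp}\rm
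The route through \cite{Cut} needs a conversion theorem and a regret bound, each with its own telescoping sum. The proof in \cite{KS} needs only one Lyapunov function, and already gives the factor $1/\sqrt{t+1}$. For the present problem that function differs from $H_{t+1}$ by a deterministic term. The proof above is therefore a simplification of theirs, resting on the same quadratic and subgradient inequalities. It removes three parts that remain in \cite{KS} even when their composite term is zero and their weights equal one. Equation numbers below refer to the arXiv version of \cite{KS}.
\begin{enumerate}
\item \emph{The remainder series.} There the errors are accumulated in (10), carried through the induction, and bounded by an integral in a second proof. Here the comparison of $\Psi_{t+1}$ with $\Psi_t$, needed anyway because $\beta_t$ varies, absorbs them.
\item \emph{The initial step.} There (15)--(16) repeat the smoothness and convexity estimates to start the induction. Here it starts from the identity $H_0=0$.
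\item \emph{The maximizer.} There strong convexity supplies a maximizer in the conjugate, which is identified with the gradient in (9) and used in (12). Here Assumption (L) is used as stated, and no supremum has to be attained.
\end{enumerate}
The preprint \cite{Nazin} states the theorem without proof. I have not consulted its journal version.
\hfill$\square$
\end{remark}

\end{document}
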